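# A short proof of the accuracy guarantee for sequential level-set estimation under heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Chen bounded the simulation cost at which their predictive variance reduction (PVR) method attains $\epsilon$-accuracy in level-set estimation (LSE). This paper gives a short, self-contained proof of that theorem, including the uniform bound on which it rests. One orthogonal projection expresses the prediction error, the predictive variance, and a log-likelihood ratio, and the Cauchy–Schwarz inequality relates the three. The cost of an epoch is then bounded by a telescoping sum. The published statement tacitly takes the process variance to be at most one and leaves out the initial design. We allow any process variance and any initial design, and show that the two resulting terms cannot be omitted.

**KEYWORDS**

heteroscedasticity, level-set estimation, orthogonal projection, stochastic kriging, uniform bounds

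## 1 | INTRODUCTION

A simulation study often has to sort designs according to whether their mean performance lies above or below a standard. Two cases are typical.

- Clinic staffing: A planner wants to know which rosters keep the mean patient delay within a service target.
- Maintenance planning: An operator wants to know which inspection schedules keep the expected downtime below a contractual limit.

In both cases, the output variance and the cost of a run may differ between designs. The PVR method of Zhang and Chen [17] accounts for both through a stochastic kriging (SK) metamodel. Their main result, Theorem 1 of [17], gives a cost after which, with high probability, every decision made is correct and every undecided design is close to the threshold. Our purpose is to simplify its proof.

### 1.1 | Relation to existing methods

The argument in [17] adapts the analysis of truncated variance reduction by Bogunovic et al. [2], the closest earlier work. That analysis attaches a submodular covering problem to each iteration and invokes a lemma on greedy maximization under a budget. To pass from the Bayesian model of [2] to a fixed mean function, Zhang and Chen identify SK with least squares in a Hilbert space. They then import the self-normalized bound of Abbasi-Yadkori [1] and Kirschner and Krause [9], and control its coefficient by a determinant recursion following Durand et al. [3]. *Both the concentration inequality and the greedy lemma are thus taken from elsewhere.*

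Other derivations of the uniform bound are available. Whitehouse et al. [15] take a limit of finite-dimensional truncations. Maran and Szepesvári [12, Lemma C.2] follow the self-normalized noise term through successive updates of a covariance operator. Kirschner et al. [10] compare prior and posterior densities in finite dimension and remark on the kernel case. Nearest to our treatment, Flynn and Reeb [4] average likelihood ratios over a Gaussian law, rewrite the resulting constraint as an operator ellipsoid, and extract pointwise bounds by Lagrangian duality. *These routes control a quadratic form in the regularized covariance operator, which the proof below never needs to introduce.*

### 1.2 | Our contributions

First, we prove the theorem completely, working directly with the sample means that define SK. Beyond elementary linear algebra and probability, we use only the inequalities of Ville and Hadamard. Table 1 shows what is removed. Second, we make explicit the dependence on the process variance and the initial design, without which the statement can fail.

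**TABLE 1** Ingredients of the two proofs.

| Step | In [17] and the works it cites | Here |
|---|---|---|
| Uniform bound | Operator inversion identities, a self-normalized inequality in Hilbert space, a separate bias estimate | One projection, one Gaussian convolution, Ville's inequality |
| Size of the coefficient | Infinite feature expansion and a determinant recursion | Hadamard's inequality |
| Cost of an epoch | A covering problem per iteration, submodularity of its truncated objective, a greedy lemma | Comparison with one fixed design and a telescoping sum |

The simplification lies in how the ingredients are combined, and each has a history. The projection estimate is the hypercircle inequality of Golomb and Weinberger [5]. Absorbing noise into a larger Hilbert space is a familiar device [8], and Lahr et al. [11] give deterministic error bounds of this type. Mixtures of likelihood ratios go back to Robbins [13] and Ville [14]; ours is the heteroscedastic form of the mixture in [4]. Hadamard's inequality is a standard way to bound information gain (see, e.g., [7]). We retain the excess-variance potential and the induction over epochs from [2], and charge costs to the potential as in the classical analysis of greedy covering [16].

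Section 2 recalls SK and states the uniform bound. Section 3 describes PVR and states the theorem. Section 4 gives two examples, and Section 5 concludes. Appendices A and B contain the whole proof.

## 2 | BACKGROUND REVIEW

### 2.1 | Review of stochastic kriging

Let $K$ be a positive semidefinite kernel on $\mathcal X\subset\mathbb R^d$ with $K(x,x)=1$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, write $K_x=K(x,\cdot)$, and let $\tau^2>0$ be the process variance. A replication at $x$ returns $f(x)+\varepsilon$. As in [17], we take $f\in\mathcal H_K$ and treat the noise function $\mathrm V:\mathcal X\to(0,\infty)$ as known. Put $B=\tau^{-1}\|f\|_K$.

After iteration $t$, let $z_1,\dots,z_k$ be the distinct design points, where $k=k(t)$. Let $n_j$ be the number of replications at $z_j$, and let $\bar y_j=f(z_j)+\bar\varepsilon_j$ be their average. Suppressing the index $t$, put

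$$
v_j=\frac{\mathrm V(z_j)}{n_j},\qquad \Sigma=\operatorname{diag}(v_1,\dots,v_k),\qquad \mathbf K=\big(K(z_j,z_l)\big)_{j,l},\qquad A=\tau^2\mathbf K+\Sigma,
$$

and let $\mathrm V_{\min}(t)=\min_jv_j$. With $q(x)=(\tau^2K(x,z_j))_{j\le k}$, the SK predictive mean and variance are

$$
\mu_t(x)=q(x)^\top A^{-1}\bar y,\qquad \sigma_t^2(x)=\tau^2-q(x)^\top A^{-1}q(x). \tag{1}
$$

We have $0<\sigma_t(x)\le\tau$, and further replications never increase $\sigma_t(x)$. Appendix A verifies both facts.

### 2.2 | A uniform bound for the mean function

Input points may be chosen in light of earlier outputs.

**Assumption 1.** Given the past and the choice of its input point $x$, the noise of each replication satisfies $\mathbb E[e^{\lambda\varepsilon}]\le e^{\lambda^2\mathrm V(x)/2}$ for all $\lambda\in\mathbb R$.

For $\delta\in(0,1)$, define

$$
\Gamma_t=\log\det(I_k+\tau^2\Sigma^{-1}\mathbf K)=\log\frac{\det A}{\det\Sigma},\qquad
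\beta_{k(t)}=\sqrt{\Gamma_t-2\log\delta}+B. \tag{2}
$$

The next result is the bound of [1, 9] with a strict inequality. It is proved from first principles in Appendix A.

**Proposition 1.** *Under Assumption 1, with probability at least $1-\delta$,*

$$
|f(x)-\mu_t(x)|<\beta_{k(t)}\,\sigma_t(x)\qquad\text{for all }t\ge1\text{ and }x\in\mathcal X. \tag{3}
$$

## 3 | ACCURACY OF SEQUENTIAL LEVEL-SET ESTIMATION

### 3.1 | Problem setup

Fix a threshold $h$ and a finite prediction set $\mathcal P\subseteq\mathcal X$.

**Definition 1.** Start from $H_0=L_0=\emptyset$ and $M_0=\mathcal P$. On iteration $t$, a point $x\in M_{t-1}$ moves permanently to the estimated super-level set $H_t$ if $\mu_t(x)-\beta_{k(t)}\sigma_t(x)>h$. It moves permanently to the estimated sub-level set $L_t$ if $\mu_t(x)+\beta_{k(t)}\sigma_t(x)<h$. The remaining points form the uncertain set $M_t$.

**Definition 2.** The triplet $(M_t,H_t,L_t)$ is *$\epsilon$-accurate* if $f>h$ on $H_t$, $f<h$ on $L_t$, and $|f-h|<\epsilon/2$ on $M_t$.

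A batch of $n_0$ replications at $x$ costs $c(x)$, where $0<c_{\min}\le c(x)\le c_{\max}<\infty$. For a finite collection $S$ of input points, with repetitions allowed, put $c(S)=\sum_{a\in S}c(a)$. Let $\sigma^2_{t|S}$ be the predictive variance after one batch for each member of $S$ is added to the design of iteration $t$.

### 3.2 | Predictive variance reduction

PVR has parameters $\bar\delta>0$ and $r\in(0,1)$, targets $\eta_{(i)}=r^{i-1}\eta_{(1)}>0$, and coefficients $\beta_{(i)}>0$.

**Algorithm 1 (PVR [17]).** Run one batch at each of $K_0$ initial design points and set $i=1$. For $t=1,2,\dots$, do the following.

1. Run one batch at a point $x_t$ that maximizes, over $a\in\mathcal X$,
$$
\frac1{c(a)}\sum_{x\in M_{t-1}}\Big(\max\{\beta_{(i)}^2\sigma_{t-1}^2(x),\eta_{(i)}^2\}-\max\{\beta_{(i)}^2\sigma_{t-1|\{a\}}^2(x),\eta_{(i)}^2\}\Big). \tag{4}
$$
2. Update the metamodel and the triplet.
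3. Increase $i$ by one for as long as
$$
\beta_{(i)}\sigma_t(x)\le(1+\bar\delta)\eta_{(i)}\qquad\text{for all }x\in M_t. \tag{5}
$$

Let $t_i$ be the iteration on which the counter passes from $i$ to $i+1$, with $t_0=0$. *Epoch $i$* consists of the iterations $t_{i-1}<t\le t_i$ and may be empty. If $M_t=\emptyset$, all remaining epochs close and PVR stops. The cumulative cost after iteration $t$ is $\sum_{s=1}^tc(x_s)$.

**Assumption 2.** For every design and every $x$, the function $\psi_{t,x}(S)=\sigma_t^2(x)-\sigma_{t|S}^2(x)$ is submodular. That is, its increase when a point is added to $S$ does not grow as $S$ grows.

Since $\psi_{t,x}(\emptyset)=0$, adding the members of $S$ one at a time gives

$$
\psi_{t,x}(S)\le\sum_{a\in S}\psi_{t,x}(\{a\}). \tag{6}
$$

For $\xi>0$ and $\mathcal M\subseteq\mathcal P$, define

$$
C^*(\xi,\mathcal M)=\inf\{c(S):\sigma_{0|S}(x)\le\xi\text{ for all }x\in\mathcal M\}. \tag{7}
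$$

Also put

$$
\overline M_{(i)}=\{x\in\mathcal P:|f(x)-h|\le2(1+\bar\delta)\eta_{(i)}\}.
$$

We set $\eta_{(0)}=\infty$, so that $\overline M_{(0)}=\mathcal P$ as in [2], and read $0\log0$ as $0$. By *budgets* we mean numbers $C_{(i)}\ge0$ with $C_{(1)}\ge c_{\max}$, which pays for the compulsory first iteration. Write $W_i=C_{(1)}+\dots+C_{(i)}$ and $W_0=0$.

The following lemma is deterministic. It and Theorem 1 are proved in Appendix B.

**Lemma 1.** *Let Assumption 2 hold. Suppose that PVR enters epoch $i$ with $M_{t_{i-1}}\subseteq\overline M_{(i-1)}$, and that the budget $C_{(i)}$ satisfies*

$$
C_{(i)}\ge C^*\!\left(\frac{\eta_{(i)}}{\beta_{(i)}},\overline M_{(i-1)}\right)\log\frac{\tau^2\,|\overline M_{(i-1)}|\,\beta_{(i)}^2}{\bar\delta^2\eta_{(i)}^2}+c_{\max}. \tag{8}
$$

*Then the epoch closes, and it costs at most $C_{(i)}$.*

**Theorem 1.** *Fix $\epsilon>0$ and $\delta\in(0,1)$, and let Assumptions 1 and 2 hold. Suppose that the budgets satisfy (8) and that*

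$$
\beta_{(i)}\ge\sqrt{\Big(K_0+\frac{W_i}{c_{\min}}\Big)\log\Big(1+\frac{\tau^2}{\mathrm V_{\min}(t_i)}\Big)-2\log\delta}+\tau^{-1}\|f\|_K \tag{9}
$$

*whenever $t_i\le W_i/c_{\min}$. Then, with probability at least $1-\delta$, the triplet is $\epsilon$-accurate from the moment that PVR stops or its cumulative cost reaches*

$$
C_\epsilon=\sum_{i\ge1:\ 4(1+\bar\delta)\eta_{(i-1)}>\epsilon}C_{(i)}.
$$

Conditions (8) and (9) correspond to (11) and (13) of [17], as follows.

- **Normalization.** For $\tau=1$ and $K_0=0$ they are the published inequalities, with the same constants. For $\tau<1$, condition (8) asks less. Section 4 shows that the theorem is false in general if either the factor $\tau^2$ in (8) or the term $K_0$ in (9) is deleted.
- **The time index.** The published condition leaves $t$ free in $\mathrm V_{\min}(t)$, and we need it only at the close of the epoch. Since $\mathrm V_{\min}$ is nonincreasing, it also suffices to impose it at $t=\lfloor W_i/c_{\min}\rfloor$ or at any later time.
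- **The sets $\overline M_{(i)}$.** In [17] these are formed in $\mathcal X$ rather than in $\mathcal P$. The proof applies unchanged to those larger sets whenever they are finite.
- **The budgets.** If $\bar\delta\le1$, then (8) already forces $C_{(i)}\ge c_{\max}$, because $C^*>0$ implies $\tau>\eta_{(i)}/\beta_{(i)}$. Our convention on budgets matters only when $\bar\delta>1$ and the logarithm is negative. In that case (8) alone could allow $C_\epsilon\le0$.

The proof uses Assumption 2 only through (6), and it uses (8) and (9) only for the epochs counted in $C_\epsilon$.

Proposition 1 also yields the other theorem of [17], on expected classification improvement. If the two tests in Definition 1 are relaxed by $\epsilon_0$, then (3) gives $f>h-\epsilon_0$ on $H_t$ and $f<h+\epsilon_0$ on $L_t$, whatever the sampling rule.

## 4 | EXAMPLES

In both examples, $\mathcal X$ is finite, $K(x,x')=\mathbf 1\{x=x'\}$, $f=0$, and the noise is standard normal. We take

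$$
\mathrm V=c=n_0=\bar\delta=C_{(1)}=1,\qquad \delta=r=\tfrac12,\qquad \beta_{(1)}=4,\qquad \eta_{(1)}=8,\qquad h=\epsilon=64.
$$

A point with $n$ replications has predictive variance $(\tau^{-2}+n)^{-1}$. This is convex in $n$, so Assumption 2 holds. We have $C_\epsilon=1$, and $\epsilon$-accuracy at that cost requires $M_1=\emptyset$.

In each example, $\tau\le64$ and no point has more than two replications by the close of the first epoch. Hence (9) without $K_0$ holds throughout that epoch, because $\log(1+2\cdot64^2)+\log4<16$.

### 4.1 | A large process variance

Let $\mathcal X=\mathcal P$ have four points, with $\tau=64$ and $K_0=0$. Without the factor $\tau^2$, the logarithm in (8) is zero, so $C_{(1)}=1$ is admissible. After one iteration, three points still have $\mu_1=0$ and $\sigma_1=64$. Since $\beta_{k(1)}>1$, they belong to $M_1$. Accuracy therefore fails with probability one.

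### 4.2 | A large initial design

Let $\tau=1$, $\mathcal X=\{0,1,\dots,K_0\}$, and $\mathcal P=\{0\}$, with initial design $\{1,\dots,K_0\}$. Here $C^*(2,\mathcal P)=0$, so (8) holds. After one iteration, $\sigma_1(0)\ge2^{-1/2}$, and $\mu_1(0)$ is either zero or half of a standard normal output. Meanwhile $\beta_{k(1)}\ge\sqrt{K_0\log2}$. The probability that $0\in M_1$ thus tends to one as $K_0\to\infty$.

## 5 | CONCLUSION

The accuracy guarantee for PVR follows from a projection, a likelihood-ratio supermartingale, and a telescoping sum. The proof needs no covariance operator, self-normalized inequality, or result on submodular optimization. As in [17], the theorem presupposes a known noise function and sequences that satisfy its two coupled conditions. Determining when such sequences exist and allowing estimated noise variances are natural next questions.

## REFERENCES

1. Y. Abbasi-Yadkori, *Online learning for linearly parametrized control problems*, PhD thesis, University of Alberta, 2013.
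2. I. Bogunovic, J. Scarlett, A. Krause, and V. Cevher, *Truncated variance reduction: A unified approach to Bayesian optimization and level-set estimation*, Adv. Neural Inf. Process. Syst. 29 (2016), 1507–1515.
3. A. Durand, O.-A. Maillard, and J. Pineau, *Streaming kernel regression with provably adaptive mean, variance, and regularization*, J. Mach. Learn. Res. 19 (2018), 650–683.
4. H. Flynn and D. Reeb, *Tighter confidence bounds for sequential kernel regression*, AISTATS, 2025, arXiv:2403.12732.
5. M. Golomb and H. F. Weinberger, "Optimal approximation and error bounds," *On numerical approximation*, R. E. Langer (ed.), University of Wisconsin Press, 1959, pp. 117–190.
6. R. A. Horn and C. R. Johnson, *Matrix analysis*, 2nd ed., Cambridge University Press, 2012.
7. H. Hu and D. Simchi-Levi, *Tight sequential confidence intervals for online kernel regression*, 2026, arXiv:2611.19772.
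8. M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur, *Gaussian processes and kernel methods: A review on connections and equivalences*, 2018, arXiv:1807.02582.
9. J. Kirschner and A. Krause, *Information directed sampling and bandits with heteroscedastic noise*, Conference on Learning Theory, 2018, pp. 358–384.
10. J. Kirschner, A. Krause, M. Meziu, and M. Mutný, *Confidence estimation via sequential likelihood mixing*, 2025, arXiv:2502.14689.
11. A. Lahr, J. Köhler, A. Scampicchio, and M. N. Zeilinger, *Optimal kernel regression bounds under energy-bounded noise*, preprint, 2025.
12. D. Maran and C. Szepesvári, *Sharper guarantees for misspecified kernelized bandit optimization*, 2026, arXiv:2605.05967.
13. H. Robbins, *Statistical methods related to the law of the iterated logarithm*, Ann. Math. Stat. 41 (1970), 1397–1409.
14. J. Ville, *Étude critique de la notion de collectif*, Gauthier-Villars, Paris, 1939.
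15. J. Whitehouse, Z. S. Wu, and A. Ramdas, *On the sublinear regret of GP-UCB*, 2023, arXiv:2307.07539.
16. L. A. Wolsey, *An analysis of the greedy algorithm for the submodular set covering problem*, Combinatorica 2 (1982), 385–393.
17. Y. Zhang and X. Chen, *Sequential metamodel-based approaches to level-set estimation under heteroscedasticity*, Stat. Anal. Data Min. 17 (2024), e11697.

## APPENDIX A. PROOF OF PROPOSITION 1

We use Ville's inequality [14]: a nonnegative supermartingale that starts at $1$ stays strictly below $1/\delta$ at all times with probability at least $1-\delta$.

*Proof.* **The projection.** Fix $t$ and $x$. In $\mathcal H_K\oplus\mathbb R^k$, with $\mathbf e_j$ the standard basis of $\mathbb R^k$, put

$$
u=(\tau K_x,\,0),\qquad b_j=(\tau K_{z_j},\,\sqrt{v_j}\,\mathbf e_j),\qquad \theta=(f/\tau,\,\Sigma^{-1/2}\bar\varepsilon).
$$

The vectors $b_j$ have Gram matrix $A$, and

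$$
\langle u,b_j\rangle=q_j(x),\qquad \langle\theta,b_j\rangle=\bar y_j,\qquad \langle u,\theta\rangle=f(x).
$$

Let $Q$ be the projection onto the orthogonal complement of $b_1,\dots,b_k$. For any vectors $p$ and $p'$, the normal equations give

$$
\langle Qp,Qp'\rangle=\langle p,p'\rangle-\sum_{j,l}\langle p,b_j\rangle(A^{-1})_{jl}\langle b_l,p'\rangle.
$$

Comparing with (1), we read off

$$
\begin{gathered}
\|Qu\|^2=\sigma_t^2(x),\qquad \langle Qu,Q\theta\rangle=f(x)-\mu_t(x),\qquad \|Q\theta\|^2=B^2+R_t,\\
\text{where}\quad R_t=\bar\varepsilon^\top\Sigma^{-1}\bar\varepsilon-\bar y^\top A^{-1}\bar y .
\end{gathered}
$$

By the Cauchy–Schwarz inequality,

$$
|f(x)-\mu_t(x)|\le\sigma_t(x)\sqrt{B^2+R_t}. \tag{A1}
$$

The identity for $\|Qu\|^2$ also says that

$$
\sigma_t^2(x)=\min_{w\in\mathbb R^k}\Big\{\tau^2\Big\|K_x-\sum_jw_jK_{z_j}\Big\|_K^2+\sum_jv_jw_j^2\Big\}.
$$

This minimum lies in $(0,\tau^2]$, and it cannot increase when a point is added or some $v_j$ decreases. These are the facts stated after (1).

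**The likelihood ratio.** For a function $g$, assign to a replication at $z$ with noise $\varepsilon$ the factor

$$
\exp\big(\lambda\varepsilon-\tfrac12\lambda^2\mathrm V(z)\big),\qquad \lambda=\frac{g(z)-f(z)}{\mathrm V(z)}.
$$

Let $Z$ be the product of the factors of all replications so far, averaged over a centered Gaussian $g$ with covariance $\tau^2K$. Given the past and the next input point, this average involves $g$ at only finitely many known points. For each $g$, the next factor has conditional mean at most one by Assumption 1. Tonelli's theorem therefore shows that $Z$ is a nonnegative supermartingale starting at $1$.

Write $\phi_D$ for the density of $\mathcal N(0,D)$, and put $\mathbf g=(g(z_j))_{j\le k}$. After iteration $t$, grouping the factors by design point turns their product into

$$
\exp\sum_{j=1}^k\frac{\bar\varepsilon_j^2-(\bar y_j-g(z_j))^2}{2v_j}=\frac{\phi_\Sigma(\bar y-\mathbf g)}{\phi_\Sigma(\bar\varepsilon)}.
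$$

Averaging over $\mathbf g\sim\mathcal N(0,\tau^2\mathbf K)$ convolves two Gaussian laws, whose covariances add up to $A$. Hence

$$
Z=\frac{\phi_A(\bar y)}{\phi_\Sigma(\bar\varepsilon)}=\exp\frac{R_t-\Gamma_t}{2}.
$$

By Ville's inequality, with probability at least $1-\delta$ we have $R_t<\Gamma_t-2\log\delta$ for all $t$. On this event, (A1) gives, for all $t$ and $x$,

$$
|f(x)-\mu_t(x)|<\sigma_t(x)\sqrt{B^2+\Gamma_t-2\log\delta}\le\beta_{k(t)}\sigma_t(x).\qquad\blacksquare
$$

## APPENDIX B. PROOF OF THEOREM 1

### B.1. Proof of Lemma 1

*Proof.* Put $\xi=\eta_{(i)}/\beta_{(i)}$, $\overline M=\overline M_{(i-1)}$, and $C^*=C^*(\xi,\overline M)$. Define the excess variances

$$
e_t(x)=\max\{\sigma_t^2(x)-\xi^2,\,0\},\qquad E_t=\sum_{x\in M_t}e_t(x).
$$

The sequence $E_t$ is nonincreasing, and $E_{t_{i-1}}\le\tau^2|\overline M|$. On an iteration $t$ of the epoch, criterion (4) equals $\beta_{(i)}^2G(a)/c(a)$, where

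$$
G(a)=\sum_{x\in M_{t-1}}\min\{\psi_{t-1,x}(\{a\}),\,e_{t-1}(x)\}.
$$

Since $M_t\subseteq M_{t-1}$, we have $G(x_t)=\sum_{x\in M_{t-1}}(e_{t-1}(x)-e_t(x))\le E_{t-1}-E_t$.

Fix any $S$ with $\sigma_{0|S}\le\xi$ on $\overline M$. For $x\in M_{t-1}\subseteq\overline M$ we have $\sigma_{t-1|S}(x)\le\xi$, so (6) gives

$$
e_{t-1}(x)\le\psi_{t-1,x}(S)\le\sum_{a\in S}\psi_{t-1,x}(\{a\}).
$$

The sum remains at least $e_{t-1}(x)$ when each term is capped at $e_{t-1}(x)$, since either no term changes or one capped term suffices. Summing over $x$ and using the choice of $x_t$ gives

$$
E_{t-1}\le\sum_{a\in S}G(a)\le\frac{c(S)}{c(x_t)}\,G(x_t)\le\frac{c(S)}{c(x_t)}\,(E_{t-1}-E_t).
$$

Take the infimum over $S$. Whenever $E_t>0$, we obtain

$$
c(x_t)\le C^*\Big(1-\frac{E_t}{E_{t-1}}\Big)\le C^*\log\frac{E_{t-1}}{E_t}. \tag{B1}
$$

Every iteration $t\ge2$ of the epoch directly follows a failure of (5) with index $i$. Some point of $M_{t-1}$ then has $\sigma_{t-1}>(1+\bar\delta)\xi$, so $E_{t-1}>\bar\delta^2\xi^2$. Summing (B1) over the earlier iterations of the epoch yields

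$$
\sum_{s=t_{i-1}+1}^{t}c(x_s)\le C^*\log\frac{E_{t_{i-1}}}{E_{t-1}}+c_{\max}\le C^*\log\frac{\tau^2|\overline M|}{\bar\delta^2\xi^2}+c_{\max}\le C_{(i)}.
$$

For $t=1$, we have $c(x_1)\le c_{\max}\le C_{(1)}$ directly. The cost of the epoch thus never exceeds $C_{(i)}$, and the epoch closes because $c_{\min}>0$. $\blacksquare$

### B.2. Proof of Theorem 1

*Proof.* Hadamard's inequality [6] states that the determinant of a positive definite matrix is at most the product of its diagonal entries. Applied to $A$, it gives

$$
\Gamma_t\le\sum_{j=1}^{k(t)}\log\frac{\tau^2+v_j}{v_j}\le k(t)\log\Big(1+\frac{\tau^2}{\mathrm V_{\min}(t)}\Big). \tag{B2}
$$

Work on the event (3), which has probability at least $1-\delta$. Every classification is then correct. Each $x\in M_t$ with $t\ge1$ satisfies $|\mu_t(x)-h|\le\beta_{k(t)}\sigma_t(x)$, and hence

$$
|f(x)-h|<2\beta_{k(t)}\sigma_t(x). \tag{B3}
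$$

We show by induction that iteration $t_i$ is reached at cumulative cost at most $W_i$, with $M_{t_i}\subseteq\overline M_{(i)}$. This holds for $i=0$. If it holds for $i-1$, Lemma 1 gives the cost bound for $i$. Consequently $t_i\le W_i/c_{\min}$ and $k(t_i)\le K_0+W_i/c_{\min}$, so (B2) and (9) give $\beta_{k(t_i)}\le\beta_{(i)}$. Since (5) holds at $t_i$, inequality (B3) yields

$$
|f(x)-h|<2(1+\bar\delta)\eta_{(i)}\qquad\text{for all }x\in M_{t_i}, \tag{B4}
$$

which completes the induction.

Finally, let $m$ be the least $i\ge1$ with $4(1+\bar\delta)\eta_{(i)}\le\epsilon$, so that $C_\epsilon=W_m$. If PVR has stopped or has spent at least $C_\epsilon$ by iteration $t$, then $t\ge t_m$. Thus $M_t\subseteq M_{t_m}$, and (B4) gives $|f-h|<\epsilon/2$ on $M_t$. The triplet is $\epsilon$-accurate. $\blacksquare$
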